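# The Least Order of Scale-free Protocols for $H_2$ Almost State Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Saberi, Stoorvogel and Nojavanzadeh solved the scale-free $H_2$ almost state synchronization problem for non-introspective agents of order $n$ with a collaborative protocol of order $2n$. We determine how far this order can be reduced within their class of identical, linear, time-invariant protocols without feedthrough. Under their solvability conditions, order $2n-p$ suffices for agents with $p$ independent outputs. For a chain of $n$ integrators whose first $p$ states are measured, this is the least possible order unless $n\geq4$ is even and $p$ is odd. In that case exactly one more state can be saved, but only by protocols with no damped mode. For $p=1$, the least order for the chain drops to $\lceil 3n/2\rceil-1$ on undirected graphs, and to $n$ if a bound on the degrees or on the connectivity is known. Finally, disturbance rejection can force order $n$ even for a stable agent of relative degree one.

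## I. Introduction

A synchronization protocol for a multi-agent system (MAS) is replicated at every agent, so its order is a basic measure of its cost. Designs for identical agents of order $n$ can be grouped by how they deal with the network:

1. Linear protocols that use bounds on the Laplacian spectrum have order $n$ [2], [3], or less if a reduced-order observer is used [4].
2. Scale-free linear protocols use no information about the network and let neighbors exchange protocol variables. With partial-state coupling, the designs in [1], [5], [6] have order $2n$. An earlier graph-independent dynamic coupling is given in [7].
3. Adaptive protocols, such as [8], tune their gains online. They are nonlinear and are not considered here.

The design in [1] also makes the $H_2$ norm from the disturbances to the synchronization errors arbitrarily small. It runs two copies of the agent model and exchanges $n$ scalars. This raises the question of whether scale-freeness really requires the second copy.

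The closest negative results concern fixed architectures. Static high-order consensus can lose stability as a network grows [9], and one extra state does not improve the coherence scaling of lattices under relative feedback [10]. Serial consensus [11] restores stability through further communication. We know of no lower bound on the order that covers all protocols of the form used in [1].

In this paper we prove such bounds and construct protocols that attain them. Theorem 1 lowers the order in [1] to $2n-p$ by a reduced-order observer. The main results, Theorems 2 and 3, give the exact least order for integrator chains. When only the position is measured, they read as follows.

| Known about the network (besides a spanning tree) | Least order |
|---|---|
| Nothing | $2n-1$, or $2n-2$ for even $n\geq4$ |
| It is undirected | $\lceil 3n/2\rceil-1$ |
| An upper bound on the weighted in-degrees | $n$ |
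| A positive lower bound on the real parts of the nonzero Laplacian eigenvalues | $n$ |

Thus the doubling comes from having to handle very weak and very strong coupling with one protocol. Theorem 4 gives a separate obstruction, caused by the $H_2$ requirement: for a stable, minimum-phase, single-input single-output agent, the order is at least the largest phase lag divided by $\pi/2$.

Two of our tools are classical. The lower bounds use the coefficient structure of polynomials without zeros in a product of half planes [12], [13]. The protocol of order $2n-p-1$ is realized by a variant of Dixon's construction of determinantal representations [14].

### Notations and Background

We write $\mathbb C^+$ for the open right half plane and $\mathrm j=\sqrt{-1}$. A real or complex polynomial is Hurwitz if its zeros have negative real parts. For a polynomial in $(s,\lambda)$, $\deg$ is the total degree and $\deg_\lambda$ is the degree in $\lambda$. Its *leading form* is its homogeneous part of highest degree. We use two standard facts.

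- **(F1)** A real rational function with positive real part on $\mathbb C^+$ has at most simple poles and zeros on the imaginary axis and at infinity. If it has no other poles, it is a constant plus an odd function.
- **(F2)** A real monic Hurwitz polynomial $\sum c_ks^k$ has positive coefficients, and $c_{k-1}c_{k+2}\leq c_kc_{k+1}$. The inequality follows from the total nonnegativity of the Hurwitz matrix [15].

Let $L=[\ell_{ij}]$ be the Laplacian of a weighted directed graph with a directed spanning tree, and let $\Pi=(I\;\;-\mathbf 1)$. Then $\Pi L=\bar L\Pi$, where the eigenvalues of $\bar L$ are the nonzero eigenvalues of $L$ and lie in $\mathbb C^+$ [1, Lemma 1].

## II. Problem formulation

The agents are
$$\dot x_i=Ax_i+Bu_i+E\omega_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,\tag{1}$$
where $x_i\in\mathbb R^n$ and $C$ has full row rank $p$. As in [1], a protocol has the form
$$\dot x_{i,c}=A_cx_{i,c}+B_c\zeta_i+C_c\hat\zeta_i,\qquad u_i=F_cx_{i,c},\qquad \xi_i=H_cx_{i,c},\tag{2}$$
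with real matrices, $\zeta_i=\sum_j\ell_{ij}y_j$ and $\hat\zeta_i=\sum_j\ell_{ij}\xi_j$. Its *order* is $n_c=\dim x_{i,c}$. It *synchronizes* a graph if, for $\omega=0$ and all initial conditions, $x_i-x_j\to0$ for all $i,j$.

Let $\mathbb G$ be the set of all weighted graphs, of any size, with a directed spanning tree. For $D,\beta>0$ we consider three subsets:

- $\mathbb G_u$, the undirected graphs;
- $\mathbb G^D$, the graphs with $\ell_{ii}\leq D$ for all $i$;
- $\mathbb G_\beta$, the graphs whose nonzero Laplacian eigenvalues have real part at least $\beta$.

**Problem 1.** Given an agent and a set of graphs, find protocols (2), parameterized by $\rho\geq1$ and of a common order $n_c$, such that for each graph in the set:

- the protocol synchronizes the graph for every $\rho\geq1$;
- the $H_2$ norm from $\omega$ to each $x_i-x_j$ tends to zero as $\rho\to\infty$.

On $\mathbb G$ this is the scale-free problem of [1]. We ask for the least $n_c$, under the conditions used there.

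**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, $A$ has no eigenvalue in $\mathbb C^+$, $(A,E,C,0)$ is left invertible and minimum phase, and $\operatorname{im}E\subseteq\operatorname{im}B$.

**Remark 1.** Put $G=C_cH_c$ and
$$M(\lambda)=\begin{pmatrix}A&BF_c\\ \lambda B_cC&A_c+\lambda G\end{pmatrix}.$$
Triangularizing $\bar L$ shows that the protocol synchronizes a graph if $M(\lambda)$ is Hurwitz at each nonzero eigenvalue of $L$. Conversely, if $Lv=\lambda v$ with $\lambda\ne0$ and $v\neq0$, then $v$ is not a multiple of $\mathbf 1$, and $v\otimes e^{M(\lambda)t}z$ is a complex solution of the network. Synchronization therefore forces the agent component of $e^{M(\lambda)t}z$ to tend to zero for every $z$.

## III. $H_2$ almost state synchronization: least order and protocol design

### A. General agents

Choose coordinates with $C=(I\;\;0)$, and partition $A=[A_{kl}]$ and $E=[E_k]$ accordingly.

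> **Protocol 1: Reduced order.** Let $P>0$ solve $A^TP+PA-PBB^TP+I=0$, and put
> $$F=-\rho B^TP,\qquad T=(-K\;\;I),\qquad V=\begin{pmatrix}0\\I\end{pmatrix},\qquad W=\begin{pmatrix}I\\K\end{pmatrix}.$$
> Choose $K$ so that $TAV=A_{22}-KA_{12}$ is Hurwitz and
> $$\|(sI-TAV)^{-1}TE\|_{H_2}\leq\rho^{-1}.\tag{3}$$
> With $\xi_i=\chi_i$, the protocol is
> $$\begin{aligned}\dot z_i&=TAVz_i+TAW\zeta_i+TBF\hat\zeta_i,\\ \dot\chi_i&=(A+BF)\chi_i+\rho^2(Vz_i+W\zeta_i-\hat\zeta_i),\qquad u_i=F\chi_i.\end{aligned}$$
> If $p=n$, then $z_i$ is absent and $W=I$.

**Theorem 1.** *Under Assumption 1, Protocol 1 is well defined and solves Problem 1 on $\mathbb G$. It has order $2n-p$, exchanges $n$ scalars, and has a Hurwitz matrix $A_c$.*

*Proof.* The existence of $K$ is a standard fact of almost disturbance decoupling (cf. [16]), which we verify. A kernel vector $(x_2,w)$ of the system matrix of $(A_{22},E_2,A_{12},E_1)$ gives the kernel vector $((0,x_2),w)$ for $(A,E,C,0)$. The former matrix therefore has full column rank for $\operatorname{Re}s\geq0$. In particular, $A_0=A_{22}-K_0A_{12}$ is Hurwitz for some $K_0$.

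Put $\Psi=(sI-A_0)^{-1}(E_2-K_0E_1)$ and $\Gamma=A_{12}\Psi+E_1$. Then $\Gamma$ has full column rank for $\operatorname{Re}s\geq0$, so it has a rational, possibly improper, left inverse $\Gamma^\ell$ without poles there. For large $k$, the filter $Q=\Psi\Gamma^\ell/(1+\tau s)^k$ is stable and strictly proper, and $\|\Psi-Q\Gamma\|_{H_2}\to0$ as $\tau\downarrow0$.

Hence the minimum of $\|\Psi-Q\Gamma\|_{H_2}^2+\sigma^2\|Q\|_{H_2}^2$ over stable strictly proper $Q$ is below $\rho^{-2}$ for small $\sigma>0$. The minimizer is a Kalman filter. It satisfies $\Psi-Q\Gamma=(sI-A_{22}+KA_{12})^{-1}(E_2-KE_1)$ for a stabilizing $K$, which gives (3).

The Riccati equation yields
$$(A+BF)^TP+P(A+BF)+I+(2\rho-1)PBB^TP=0.$$
So $A+BF$ is Hurwitz, and so is the block triangular matrix $A_c$. Moreover, $\Phi=(sI-A-BF)^{-1}B$ has controllability Gramian at most $P^{-1}/(2\rho-1)$. Completing the square in the derivative of $x^TPx$ gives $\|\Phi\|_{H_\infty}^2\leq1/(2\rho-1)$. Both norms of $\Phi$ are thus $O(\rho^{-1/2})$.

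Fix a graph and write $E=BX$. Let bars denote multiplication of stacked vectors by $\Pi\otimes I$, and put $e=\bar x-\bar\chi$ and $\eta=(\bar L\otimes T)\bar x-\bar z$. Since $VT+WC=I$,
$$\begin{aligned}\dot\eta&=(I\otimes TAV)\eta+(\bar L\Pi\otimes TE)\omega,\\ \dot e&=(I\otimes A-\rho^2\bar L\otimes I)e+\rho^2(I\otimes V)\eta+(\Pi\otimes E)\omega,\\ \dot{\bar x}&=(I\otimes(A+BF))\bar x+(I\otimes B)\big[(\Pi\otimes X)\omega-(I\otimes F)e\big].\end{aligned}\tag{4}$$
As $e^{At}$ grows at most polynomially, $\|e^{-\rho^2\bar Lt}\otimes e^{At}\|\leq\kappa e^{-\alpha\rho^2t}$ with $\kappa,\alpha>0$ independent of $\rho\geq1$. So (4) is stable. The resolvent in the second equation has $H_2$ norm $O(\rho^{-1})$ and $H_\infty$ norm $O(\rho^{-2})$. By (3), the $H_2$ norm from $\omega$ to $e$ is $O(\rho^{-1})$. Since $\|F\|=O(\rho)$, the $H_2$ norm from $\omega$ to $\bar x$ is $O(\rho^{-1/2})$. ∎

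### B. Integrator chains

For $1\leq p\leq n$, let $\Sigma_{n,p}$ be the agent $v^{(n)}=u+\omega$, with state $(v,\dots,v^{(n-1)})$ and output $(v,\dots,v^{(p-1)})$. It satisfies Assumption 1.

**Theorem 2.** *The least order of a solution of Problem 1 on $\mathbb G$ for $\Sigma_{n,p}$ is*
$$\begin{cases}2n-p-1&\text{if $n\geq4$ is even and $p$ is odd},\\ 2n-p&\text{otherwise.}\end{cases}$$
*The lower bound holds for every protocol (2) that synchronizes all graphs in $\mathbb G$. Every such protocol has $\operatorname{rank}H_c\geq n$. If its order is $2n-p-1$, then all eigenvalues of $A_c$ lie on the imaginary axis.*

The proof uses three lemmas. The first two concern single-input agents with $E=B$ and
$$C(sI-A)^{-1}B=\frac{b(s)}{a(s)}\,\varpi(s),\qquad\varpi=(1,s,\dots,s^{p-1})^T,$$
where $a=\det(sI-A)$ and $b$ is monic and Hurwitz. For $\Sigma_{n,p}$ we have $a=s^n$ and $b=1$.

Given a protocol, write
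$$-F_c(sI-A_c-\lambda G)^{-1}B_c\,\varpi=\frac{m(s,\lambda)}{d(s,\lambda)},\qquad \Delta=ad+\lambda bm,\tag{5}$$
with $m$ and $d$ coprime in $\mathbb R[s,\lambda]$. Since $d$ divides $\det(sI-A_c-\lambda G)$, we have $\nu:=\deg d\leq n_c$, and we can normalize the coefficient of $s^\nu$ in $d$ to one. Also $\deg m\leq\nu+p-2$, so $\deg(\lambda bm)<n+\nu$. Thus $\Delta$ is monic of degree $n+\nu$ in $s$, and its leading form is $s^n$ times that of $d$.

**Lemma 1.** *If a protocol synchronizes a set of graphs, then $\Delta(\cdot,\lambda)$ is Hurwitz for all but finitely many of their nonzero Laplacian eigenvalues $\lambda$.*

*Proof.* The first output along $e^{M(\lambda)t}(B^T\;\;0)^T$ has Laplace transform $bd/\Delta$. By Remark 1, this function has no pole with $\operatorname{Re}s\geq0$. A zero of $\Delta$ there must then be a common zero of $d(\cdot,\lambda)$ and $m(\cdot,\lambda)$. By coprimeness, such zeros exist for only finitely many $\lambda$. ∎

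**Lemma 2.** *Suppose a protocol synchronizes all graphs in $\mathbb G$. Write $\Delta=\sum_{k=0}^q\Delta_k(s)\lambda^k$ with $\Delta_q\ne0$. Then:*

1. *For $s\in\mathbb C^+$, the polynomial $\Delta(s,\cdot)$ is Hurwitz, no $\Delta_k(s)$ vanishes, and $\operatorname{Re}(\Delta_k(s)/\Delta_{k+1}(s))>0$ for $k<q$.*
2. *The multiplicities of $s=0$ as a zero of $\Delta_k$ and of $\Delta_{k+1}$ differ by at most one.*
3. *$\deg\Delta_k=n+\nu-k$, and $q\leq\min\{\nu,\operatorname{rank}G\}$.*

*Proof.* Cartesian products of unweighted directed cycles of length $J$ have the Laplacian eigenvalues
$$k(1-e^{2\pi\mathrm j/J})+l(1-e^{-2\pi\mathrm j/J}),\qquad k,l=0,1,2,\dots$$
As $J\to\infty$, the two generators tend to zero and their arguments tend to $\mp\pi/2$. These eigenvalues are therefore dense in $\mathbb C^+$. By Lemma 1 and continuity of roots, $\Delta(s,\lambda)\neq0$ for $s\in\mathbb C^+$ and $\operatorname{Re}\lambda\geq0$.

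Hurwitz's theorem, applied to $\lambda^{-q}\Delta$ as $\lambda\to+\infty$, shows that $\Delta_q$ has no zero in $\mathbb C^+$. For $s\in\mathbb C^+$, the Gauss–Lucas theorem now shows that $\partial_\lambda^k\Delta(s,\cdot)$ is Hurwitz of degree $q-k$. Hence $\Delta_k(s)\neq0$. For $k<q$, its logarithmic derivative at $\lambda=0$, which is $(k+1)\Delta_{k+1}/\Delta_k$, has positive real part. This proves 1), and (F1) gives 2).

By (F1) we also have $\deg\Delta_k\geq\deg\Delta_0-k=n+\nu-k$, and equality holds since $\deg\Delta=n+\nu$. So the leading form of $d$ has degree $q$ in $\lambda$. This form has total degree $\nu$ and divides $\det(sI-\lambda G)$, which gives 3). ∎

**Lemma 3.** *For $\Sigma_{n,p}$, suppose one protocol makes $M(\lambda)$ Hurwitz at all nonzero Laplacian eigenvalues of a set of graphs. Then Problem 1 on that set has a solution of the same order.*

*Proof.* Multiply $A_c$, $C_c$ and $F_c$ by $\rho$, and replace $B_c$ by $\rho B_c\operatorname{diag}(\rho^{n-1},\dots,\rho^{n-p})$. In the coordinates $\tilde x_i=\operatorname{diag}(\rho^{n-1},\dots,1)x_i$, the closed-loop matrix is $\rho$ times the original one, and the disturbance matrix is unchanged. So the $H_2$ norm from $\omega$ to $\tilde x_i-\tilde x_j$ is proportional to $\rho^{-1/2}$. For $\rho\geq1$ it bounds the norm from $\omega$ to $x_i-x_j$. ∎

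*Proof of Theorem 2.* **Sufficiency.** Theorem 1 gives order $2n-p$. Now let $n\geq4$ be even, $p$ odd and $\nu=2n-p-1$, so that $\nu$ is even and $\nu\geq n$. We construct $d$ and $m$, and then realize them with $\nu$ real states.

*Step 1: a marginally stable design.* Put $g_k=s+k\lambda$, $h=g_1\cdots g_n$, and
$$r(s)=\prod_{k=1}^{\nu/2}(s^2+k^2)=r_-(s)+s^nr_+(s),\qquad\deg r_-=n-2.$$
At a zero $\sigma$ of $r$, a telescoping sum shows that $r_+(\sigma)$ is the coefficient of $s^{n-2}$ in $r/(s^2-\sigma^2)$. Hence $r_+(\sigma)>0$. Define
$$f=r_-+\lambda(\alpha_0+\alpha_1s)+t\prod_{k=0}^{n-3}(\lambda-k),\qquad d^0=f+r_+h,\qquad\lambda m^0=r_-h-s^nf.$$
The last right-hand side vanishes at $\lambda=0$, so $m^0$ is a polynomial, and
$$\Delta^0:=s^nd^0+\lambda m^0=hr.$$
Choose $\alpha_0,\alpha_1\in\mathbb R$ so that $d^0(\mathrm j,1)=0$. Since $n\geq4$, this choice does not depend on $t$.

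Fix a real $t$ so large that the following two statements hold.

- On each line $g_k=0$, the polynomial $d^0=f$ has $n-2$ simple real zeros, with $\lambda$ near $0,1,\dots,n-3$. None is the origin, because $f(0,0)=r(0)\ne0$.
- On each line $s=\sigma$ with $r(\sigma)=0$, the polynomial $d^0$ has $n-1$ simple zeros at which $\lambda h\neq0$. Indeed, $d^0(\sigma,\cdot)$ has degree $n$ and vanishes at $0$. As $t\to\infty$, its other zeros tend to $1,\dots,n-3$ or are asymptotic to $\pm\sqrt{-t/(n!\,r_+(\sigma))}$.

*Step 2: an interpolation set.* For $k=0,1,2$, let $\mathcal V_k$ be the space of real polynomials with $\deg\leq\nu-2+k$ and $\deg_\lambda\leq n-2+k$. From the zeros above, form a set $Z^0$ consisting of

- (a) the $n-1$ zeros on each line $s=\pm\mathrm jk$, for $2\leq k\leq1+(\nu-n)/2$;
- (b) the $n-2$ zeros on $g_1=0$, and $n-k$ of the zeros on $g_k=0$, for $2\leq k\leq n-2$;
- (c) the points $(\pm\mathrm j,1)$.

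This set is closed under conjugation. It has $(n-1)(\nu-n)+n(n-1)/2=\dim\mathcal V_0$ points. We claim that no nonzero element of $\mathcal V_0$ vanishes on it.

An element that does so is divisible by the $\nu-n$ linear factors in (a). The quotient $f_1$ is real, has degree at most $n-2$, and vanishes on (b) and (c). Choose $\gamma\in\mathbb R$ so that $f_1-\gamma f$ also vanishes at the origin. Counting zeros on the lines in (b) shows that $g_1,g_2,\dots,g_{n-2}$ divide this difference, one after another. Therefore $f_1=\gamma f+\gamma'g_1\cdots g_{n-2}$ with $\gamma'\in\mathbb R$. At $(\mathrm j,1)$ we have $f=-r_+h$, so
$$\gamma'=\gamma\,r_+(\mathrm j)(\mathrm j+n-1)(\mathrm j+n).$$
Taking imaginary parts gives $\gamma=0$, and then $\gamma'=0$. This proves the claim.

*Step 3: strict stability.* Write $sr'=\tilde r_-+s^n\tilde r_+$ with $\deg\tilde r_-\leq n-2$. For $\varepsilon>0$ put
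$$d=d^0+\varepsilon\lambda\tilde r_+h/g_1,\qquad m=m^0+\varepsilon\tilde r_-h/g_1.$$
Then $d\in\mathcal V_2$ is monic of degree $\nu$ in $s$, while $\deg m\leq\nu+p-2$ and $\deg_\lambda m\leq n-1$. Moreover,
$$\Delta=s^nd+\lambda m=g_2\cdots g_n\,\big[(s+\lambda)r+\varepsilon\lambda sr'\big].$$
Let $\lambda\in\mathbb C^+$ and $\operatorname{Re}s\geq0$. The bracket is nonzero at the zeros of $sr$. Elsewhere it equals $\lambda sr\,(1/\lambda+1/s+\varepsilon r'/r)$, and the last factor has positive real part. So $\Delta(\cdot,\lambda)$ is Hurwitz for every $\lambda\in\mathbb C^+$.

Each point of $Z^0$ lies on exactly one of the lines forming $\Delta^0=0$, and is a simple zero of $d^0$ on that line. By the implicit function theorem, for small $\varepsilon$ the set $Z^0$ moves to a set $Z$ of common zeros of $d$ and $\Delta$, still closed under conjugation. We have $\lambda\neq0$ on $Z$, so $m$ vanishes there too.

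The claim of Step 2 says that a determinant is nonzero, so it persists for $Z$. Likewise, $d^0$ and $\Delta^0$ have a nonzero resultant in $s$. For small $\varepsilon$ so do $d$ and $\Delta$, and hence $d$ and $m$ are coprime.

*Step 4: realization.* Let $\mathcal I_k\subset\mathcal V_k$ be the subspace vanishing on $Z$. Interpolation gives $\mathcal V_k=\mathcal V_0\oplus\mathcal I_k$, so $\dim\mathcal I_1=\nu$ and $\dim\mathcal I_2=2\nu+1$. Let the row $\phi=(\phi_1,\dots,\phi_\nu)$ be a basis of $\mathcal I_1$.

The polynomials $\phi_k$, $\lambda\phi_k$ and $d$ form a basis of $\mathcal I_2$. To see this, suppose $\psi_0+\lambda\psi_1+\gamma d=0$ with $\psi_0,\psi_1\in\mathcal I_1$. The coefficient of $s^\nu$ gives $\gamma=0$. Then $\psi_1=-\psi_0/\lambda$ lies in $\mathcal V_0$ and vanishes on $Z$, so $\psi_1=\psi_0=0$.

Expanding $s\phi$ in this basis gives real matrices with
$$s\phi=\phi A_c+\lambda\phi G+dF_c,\qquad\text{that is,}\qquad F_c(sI-A_c-\lambda G)^{-1}=\phi/d.$$
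If $\deg m=\nu-1+k$ with $k\geq1$, the leading form of $m$ is $s^k$ times a form in $\mathcal V_1$. That form is the leading form of some $\psi\in\mathcal I_1$. The difference $m-s^k\psi$ has lower degree, vanishes on $Z$, and has $\deg_\lambda\leq n-1$. Repeating this gives $m\in\sum_{k<p}s^k\mathcal I_1$, that is, $m=-\phi B_c\varpi$ for a real $B_c$.

With $C_c=G$ and $H_c=I$, equation (5) now holds. Coprimeness gives $\det(sI-A_c-\lambda G)=d$, and hence $\det(sI-M(\lambda))=\Delta$. Lemma 3 completes the construction.

**Necessity.** Consider any protocol that synchronizes all graphs in $\mathbb G$. We have $s^n\mid\Delta_0$, while some $\Delta_k(0)$ is nonzero by Lemma 1. By Lemma 2, this $k$ is at least $n$. Consequently
$$n\leq q\leq\min\{\nu,\operatorname{rank}H_c\},$$
and $\Delta_q$ vanishes at $s=0$ with multiplicity at most $q-n$.

Suppose that $n_c\leq2n-p-1$. This multiplicity is then at most $n-2$, whereas $\deg\Delta_q=n+\nu-q\geq n$. The terms of $\Delta_q$ below $s^n$ come from $\lambda m$, so their degrees are at most
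$$\nu+p-1-q\leq n-2.\tag{6}$$
Thus the coefficient of $s^{n-1}$ is zero, although it lies between nonzero coefficients.

Since $\Delta_q$ has no zero in $\mathbb C^+$, it is a product of a power of $s$, factors $s^2+\theta^2$, and a real Hurwitz polynomial. If the last factor were nonconstant, the coefficients would have no gap. So all zeros of $\Delta_q$ lie on the imaginary axis, and every second coefficient between its lowest and highest terms is nonzero.

In particular, $s^{n-2}$ occurs, so equality holds in (6). This forces $q=n$ and $\nu=n_c=2n-p-1$. Then $\Delta_n(0)\neq0$, so $\Delta_n$ is even. It has degree $\nu$ and contains $s^{n-2}$, so $n$ is even and $p$ is odd.

Next, $\Delta_{n-1}(0)=0$ by Lemma 2, so $\Delta_{n-1}/\Delta_n$ is odd by (F1). For real $\theta$ with $\Delta_n(\mathrm j\theta)\neq0$, the zeros of $\Delta(\mathrm j\theta,\cdot)$ lie in the closed left half plane and have a purely imaginary sum. They are therefore all imaginary. By Vieta's formulas each $\Delta_k$ has the parity of $k$, that is,
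$$\Delta(-s,-\lambda)=\Delta(s,\lambda).\tag{7}$$
Hence $\Delta_0=s^n\det(sI-A_c)$ is even and has no zero in $\mathbb C^+$. All eigenvalues of $A_c$ thus lie on the imaginary axis.

It remains to exclude $n=2$, $p=1$, $n_c=2$. Here $\Delta=s^4+c_3s^3+c_2s^2+c_1s+c_0$, with $d=s^2+c_3s+c_2$ and $\lambda m=c_1s+c_0$. By (7), Lemma 1 and (F2), $m$ is a multiple of $s+\alpha\lambda$ for some $\alpha>0$, and
$$d(-\alpha\lambda,\lambda)=d(0,0)+\gamma\lambda^2$$
for some real $\gamma$. The inequality $c_0c_3\leq c_1c_2$ shows that this is at least $\alpha^2\lambda^2$ for $\lambda>0$. Also $d(0,0)\neq0$ by Lemma 2, since $\Delta_2(0)\neq0$. So on the line $m=0$, the polynomial $d$ is a quadratic without real zeros.

On the other hand, constant real row and column operations reduce $B_c$ and $F_c$ to first coordinate vectors. They turn $sI-A_c-\lambda G$ into a $2\times2$ matrix $U$ with real affine entries, with $m$ proportional to $U_{22}$ and $d$ proportional to $\det U$. On the line $m=0$, $d$ is then proportional to $U_{12}U_{21}$, a product of real affine functions. This is a contradiction. ∎

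**Remark 2.** The protocols of [1] have Hurwitz $A_c$. Among such protocols, Theorems 1 and 2 show that $2n-p$ states and $n$ exchanged scalars are the exact worst-case requirements under Assumption 1, for all $n$ and $p$. The full-state protocol of [1] is optimal in both respects for $\Sigma_{n,n}$.

**Remark 3.** The bound $n_c\geq2n-p-1$ was derived from unweighted graphs alone, so extreme weights are not its cause. Nor would feedthrough from $\zeta_i$ and $\hat\zeta_i$ to $u_i$ remove the doubling. For $p<n$, absorbing the last integrator into such a protocol gives a protocol (2) of order $n_c+1$ for $\Sigma_{n-1,p}$. Hence $n_c\geq2n-p-4$.

### C. Partial knowledge of the network

We now take $p=1$ and put $\bar n=\lceil n/2\rceil$. In the protocols below, $\zeta$, $u$, $w$ and $w_k$ have one entry per agent, and products with $L$ are supplied by the information exchange.

> **Protocol 2: Undirected graphs.** Expand
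> $$h(s,\mu)=(s+\mu)^{2\bar n-n}\prod_{l=1}^{n-\bar n}\big(s^2+l\mu(1+2s)\big)=s^n+\sum_{k=1}^{\bar n}h_k(s)\mu^k.$$
> Let $b_k$ be the remainder of $(1+s)^{n-1}h_k$ modulo $s^n$. For $2\leq k\leq\bar n$, set
> $$\dot w_1=-w_1-Lw_1+\varepsilon\zeta,\qquad\dot w_k=-w_k-Lw_k+\varepsilon Lw_{k-1}.$$
> The input $u=-(1+s)^{1-n}\sum_kb_k(s)w_k$ is produced by a proper filter in observer form, with $n-1$ states per agent.

> **Protocol 3: Bounded degrees.** Fix $\kappa>0$ so large that $\psi(t)=1+\kappa\prod_{l=0}^{n-1}(t+l)$ has $n$ simple real zeros, which are then negative. For $1\leq l<n$, set
> $$\dot w_1=-w_1+\varepsilon\zeta,\qquad\dot w_{l+1}=-w_{l+1}+l\dot w_l+\varepsilon Lw_l,\qquad u=-\kappa w_n.$$
> Substituting successively for $\dot w_l$ gives the form (2).

> **Protocol 4: Connectivity bounded below.** Write $(s+1)^{2n-1}=f_-+s^nf_+$ with $\deg f_-<n$, and set
> $$\varepsilon\dot w=\zeta-Lw,\qquad u=-\big(f_-(s)/f_+(s)\big)w.$$

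**Theorem 3.** *For $\Sigma_{n,1}$, the least order of a solution of Problem 1 is $\lceil3n/2\rceil-1$ on $\mathbb G_u$, and $n$ on each of $\mathbb G^D$ and $\mathbb G_\beta$. These orders are attained by Protocols 2, 3 and 4, respectively, with $\varepsilon>0$ sufficiently small and the scaling of Lemma 3.*

*Proof.* **Sufficiency.** The protocols have the stated orders. In each case we suppose that $M(\lambda)$ has an eigenvalue $s$ with $\operatorname{Re}s\geq0$, and reach a contradiction for small $\varepsilon$. All implied constants are independent of $\lambda$ and of $\varepsilon\leq1$.

*Protocol 2.* Here $\lambda>0$. Put $\theta=1/(1+\lambda)$, $\mu=\varepsilon\lambda\theta$ and $\tau=\mu/(1+\theta s)$, so that $|\tau|\leq\mu\leq\varepsilon$. The characteristic equation is
$$s^n+\sum_kb_k(s)(1+s)^{1-n}\tau^k=0.\tag{8}$$
The coefficients of $\tau^k$ are bounded for $\operatorname{Re}s\geq0$, so $|s|^n=O(\varepsilon)$. Thus $\delta=|s|+\sqrt\mu$ tends to zero with $\varepsilon$, uniformly in $\lambda$.

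The left side of (8) equals $h(s,\tau)+O(\mu|s|^n)$. We also have $\tau=\mu+O(\delta^3)$ and $\tau(1+2s)=\mu(1+(2-\theta)s)+O(\delta^4)$. Hence (8) implies
$$\tilde h(s):=(s+\mu)^{2\bar n-n}\prod_{l=1}^{n-\bar n}\big(s^2+l\mu(1+(2-\theta)s)\big)=O(\delta^{n+2}).$$
For small $\mu$, the zeros of $\tilde h$ are $-l(2-\theta)\mu/2\pm\mathrm j\sqrt{l\mu}\,(1+O(\mu))$, together with $-\mu$ if $n$ is odd. Their moduli are at most $\sqrt{n\mu}$, their real parts are at most $-\mu/2$, and their mutual distances are at least a constant times $\sqrt\mu$.

If $|s|\geq2\sqrt{n\mu}$, then $|\tilde h(s)|\geq(|s|/2)^n$. Otherwise, the nearest zero is at distance at least $\mu/2$ from $s$, and the others are at distance at least a constant times $\sqrt\mu$. In both cases $|\tilde h(s)|$ is at least a constant times $\delta^{n+1}$, a contradiction.

*Protocol 3.* Gershgorin's theorem gives $|\lambda-D|\leq D$, so $\operatorname{Re}(1/\lambda)\geq1/(2D)$. With $\mu=\varepsilon\lambda$, the characteristic equation is
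$$s^n(1+s)^n+\kappa\prod_{l=0}^{n-1}(ls+\mu)=0.$$
It gives $s\neq0$ and $|s|^n=O(\varepsilon)$. Dividing by $s^n$ yields $\psi(\mu/s)=O(|s|)$, so $\mu/s=t_0+O(|s|)$ for a zero $t_0<0$ of $\psi$. Then $1/\mu=1/(t_0s)+O(1)$ has real part bounded above. This contradicts $\operatorname{Re}(1/\mu)\geq1/(2D\varepsilon)$.

*Protocol 4.* The characteristic equation is $\lambda+\varepsilon s-\varepsilon sf_-/(s+1)^{2n-1}=0$. Its left side has real part at least $\beta-O(\varepsilon)>0$.

**Necessity.** Write $\Delta=\sum_{k=0}^{n+\nu}c_k(\lambda)s^k$. In each of the three sets, two-agent graphs provide an interval of positive eigenvalues. For $\mathbb G_u$ it is $(0,\infty)$. By Lemma 1 and (F2), $c_{n-1}\ne0$. This coefficient comes from $\lambda m$, so
$$0\leq\deg c_{n-1}\leq\nu-n+1.\tag{9}$$
Hence $n_c\geq\nu\geq n$ in all three cases. It remains to show that $\deg c_{n-1}\geq\bar n$ on $\mathbb G_u$ when $n\geq2$.

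By (F2), the rational functions $R_k=c_k/c_{k+2}$ are positive and nondecreasing in $k$, for all but finitely many $\lambda>0$.

First let $\lambda\downarrow0$. We have $c_k(0)=0$ for $k<n$. Choose $l\in\{n-2,n-1\}$ with the parity of $n+\nu$. Then $c_l=R_lR_{l+2}\cdots R_{n+\nu-2}$ tends to zero, and so does its smallest factor $R_l$. Thus $R_k(0)=0$ for all $k\leq n-2$. Let $k_0\in\{0,1\}$ have the parity of $n-1$. Then
$$c_{k_0}=R_{k_0}R_{k_0+2}\cdots R_{n-3}\,c_{n-1}\tag{10}$$
is a product of $\bar n$ factors that vanish at $0$. So $\deg c_{k_0}\geq\bar n$.

Now let $\lambda\to\infty$. If $R_{n-1}$ stays bounded, so do the ratios in (10), and $\deg c_{n-1}\geq\deg c_{k_0}\geq\bar n$. Otherwise, each of $R_{n-1},R_{n+1},\dots$ grows at least linearly. Since $c_{n-1}$ is a nonzero polynomial times $\lfloor(\nu+1)/2\rfloor\geq\bar n$ of these ratios, again $\deg c_{n-1}\geq\bar n$. By (9), $n_c\geq n+\bar n-1=\lceil3n/2\rceil-1$. ∎

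### D. Stable agents

Stable agents synchronize with no protocol at all, so a lower bound for them must come from the $H_2$ requirement.

Let $f$ be a real polynomial that has no zero in $\mathbb C^+$ and is positive on $(0,\infty)$. We write $\arg f$ for the continuous argument that vanishes on $(0,\infty)$. Splitting $f$ into real linear and quadratic factors gives
$$0\leq\arg f(s)\leq\tfrac\pi2\deg f\qquad(s\in\mathbb C^+,\ \operatorname{Im}s\geq0).\tag{11}$$

**Theorem 4.** *Consider a single-input single-output agent with $E=B$ and transfer function $b/a$, where $a=\det(sI-A)$ and $b$ are monic and Hurwitz. Every solution of Problem 1 on $\mathbb G$ satisfies*
$$n_c\geq\frac2\pi\,\sup_{\theta\geq0}\big[\arg a(\mathrm j\theta)-\arg b(\mathrm j\theta)\big].$$
*For the agent with $a=(s+1)^n$ and $b=(s+4n^2)^{n-1}$, which has relative degree one, the least order is exactly $n$.*

*Proof.* We first give a protocol of order $n$ for the particular agent. Pass $\zeta_i$ through the stable proper filter $(s+1)^{n-1}/b$, which has order $n-1$. Then apply Protocol 1 for the scalar agent $1/(s+1)$, which has order one. The cancelled modes are stable. The transfer function from $\omega$ to $x_i-x_j$ is that of the scalar design multiplied by $(s+1)(sI-A)^{-1}B$, a fixed element of $H_\infty$. So Problem 1 is solved.

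For the lower bound, take any solution and form $d$, $m$ and $\Delta$ for each $\rho$. Since $\Delta_0$ is monic, Lemma 2 shows that each $\Delta_k$ is positive on $(0,\infty)$ and has no zero in $\mathbb C^+$. Hence $\Delta$ has nonnegative coefficients. Along a sequence $\rho\to\infty$, the polynomials $\Delta/\Delta(1,1)$ therefore converge to some $\Delta^*\neq0$.

On a two-agent graph with eigenvalue $\lambda>0$, the transfer function from $\omega_1-\omega_2$ to $y_1-y_2$ is $bd/\Delta$. Its $H_2$ norm tends to zero, so its value at each $s>0$ does too. It follows that $d/\Delta(1,1)\to0$ at all $s,\lambda>0$. The degrees are bounded, so the convergence is coefficientwise. By (5), $\Delta^*=\lambda bm^*$ with $\deg m^*\leq n_c-1$.

Choose $k\geq1$ with $\Delta_k^*\neq0$. Then $\Delta_k^*=bf$ with $\deg f\leq n_c-k$. By Hurwitz's theorem, $f$ has no zero in $\mathbb C^+$, and $\arg\Delta_k\to\arg b+\arg f$ there. For $s$ as in (11), Lemma 2 and $\Delta_0=a\,d(\cdot,0)$ give
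$$\arg a\leq\arg\Delta_0\leq\arg\Delta_k+k\pi/2.$$
In the limit,
$$\arg a-\arg b\leq\arg f+k\pi/2\leq n_c\pi/2.$$
Letting $s\to\mathrm j\theta$ proves the bound.

For the particular agent, the phase lag at $\theta=2n$ is $n\pi/2-(2n-1)\arctan\frac1{2n}$. This exceeds $n\pi/2-1$, so $n_c>n-1$. ∎

## IV. Numerical example

The example in [1] is the triple integrator $\Sigma_{3,1}$, controlled there with six states. Use the structure of Protocol 1 with $\rho=1$ and the gains $F=-(1\;\;3\;\;3)$ and $K=(2\;\;1)^T$. This gives $u_i=F\chi_i$, $\xi_i=\chi_i$ and
$$\dot z_i=\begin{pmatrix}-2&1\\-1&0\end{pmatrix}z_i-\begin{pmatrix}3\\2\end{pmatrix}\zeta_i+\begin{pmatrix}0\\1\end{pmatrix}F\hat\zeta_i,\qquad \dot\chi_i=(A+BF)\chi_i+\begin{pmatrix}0\\z_i\end{pmatrix}+\begin{pmatrix}1\\2\\1\end{pmatrix}\zeta_i-\hat\zeta_i.$$
By (4), $\det(sI-M(\lambda))=(s+1)^5(s+\lambda)^3$. Lemma 3 turns this into a five-state solution of Problem 1 on $\mathbb G$.

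By Theorem 2, no protocol (2) with four states, or with two exchanged scalars, synchronizes all graphs in $\mathbb G$. By Theorem 3, the least order is four on undirected graphs and three when a degree or connectivity bound is known.

## V. Conclusion

Within the protocol class of [1], $p$ of the $2n$ protocol states can always be removed. For integrator chains, at most one further state can be removed, and none of the $n$ exchanged scalars. We identified exactly when that further state can be saved, and how many states are saved by partial knowledge of the network when only the position is measured. We also showed that almost disturbance rejection has a cost in order even for stable agents.

Two questions remain open. One is the least order for an arbitrary individual agent. The other is whether, for even $n\geq4$ and odd $p$, some other agent needs $2n-p$ states even when undamped protocol modes are allowed.
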